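\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{plain}\newtheorem{theorem}{Theorem}
\theoremstyle{plain}\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the All-Pass Characterization\\ for Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hankel-norm approximation rests on a description of all-pass transfer functions
by matrix equations. Benner and Werner established such a description for real,
square, continuous-time descriptor systems that are regular, R-controllable and
R-observable. Here, a short self-contained proof of their theorem is given under
the same assumptions, with no condition on stability or on the index. Both
implications are reduced to one rational identity, which is solved by
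interchanging the two variables in $G(s)G^{T}(t)$, where $G$ is the transfer
function. Neither a realization of the inverse system nor the state-space
isomorphism theorem is used, and the matrix equations are obtained directly in
the given coordinates.
\end{abstract}

\section{Introduction}

Circuits, constrained mechanisms and incompressible flows obey algebraic laws in
addition to differential ones. Their linearizations are descriptor systems
\begin{equation}\label{eq:sys}
  E\dot{x}(t) = Ax(t) + Bu(t), \qquad y(t) = Cx(t) + Du(t),
\end{equation}
where $E, A \in \mathbb{R}^{n \times n}$, $B \in \mathbb{R}^{n \times m}$,
$C \in \mathbb{R}^{p \times n}$ and $D \in \mathbb{R}^{p \times m}$. The matrix
$E$ may be singular, but the pencil $\lambda E - A$ is always taken to be
regular, so that its determinant is not the zero polynomial. The transfer
function
\[
  G(s) = C(sE - A)^{-1}B + D
\]
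is called all-pass at the level $\varsigma > 0$ if $m = p$ and
\begin{equation}\label{eq:allpass}
  G(s)G^{T}(-s) = \varsigma^{2}I_{p}.
\end{equation}
Optimal Hankel-norm approximations are constructed by making an error system
all-pass. For this purpose, \eqref{eq:allpass} has to be expressed in terms of
the system matrices.

For minimal systems with $E = I_{n}$, this was done by Glover
\cite[Theorem~5.1]{Glo84}. His proof compares realizations of $G^{-1}(s)$ and
$G^{T}(-s)$ by means of the state-space isomorphism theorem. The same method was
used by Alpay and Gohberg for $J$-unitary functions \cite{AlpG88}, see also the
account in \cite[Section~1]{AlpK04}, and by Ferrante and Picci in discrete time
\cite{FerP15}. A version for observable standard realizations of rectangular
functions is due to Alpay and Rakowski \cite{AlpR95}. The descriptor case was
settled by Benner and Werner \cite[Theorem~1]{BenW20}. They show properness by
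counting degrees, carry out Glover's argument on the slow subsystem, transform
the resulting equations back, and verify the converse by a separate computation.

The proof in this paper starts from the kernel
\begin{equation}\label{eq:kernel}
  K(s,t) = \frac{\varsigma^{2}I_{p} - G(s)G^{T}(t)}{s + t}.
\end{equation}
This kernel is classical. Its factorization through a Gramian is a known
consequence of the matrix equations \cite[Theorem~1.1]{AlpK04}, and it underlies
the reproducing kernel approach to $J$-unitary functions \cite{AlpD86}. Division
by the sum of two variables is also the way in which Willems and Trentelman
construct storage functions \cite{WilT98}. No result of these theories is needed
below, since the symmetry $K(s,t) = K^{T}(t,s)$ turns out to be enough. It leads
to two simplifications:
\begin{enumerate}
  \item The existence and the symmetry of the Gramians follow in a few lines
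    from the resolvent identity, without realization theory
    (Lemma~\ref{lem:exist}).
  \item One rational identity, written in the given coordinates
    (Lemma~\ref{lem:identity}), yields the Lyapunov equations, the constraints,
    the products of the Gramians and the converse implication.
\end{enumerate}
Section~\ref{sec:basics} fixes the notation and proves the required form of
observability. In Section~\ref{sec:main}, the known argument is summarized for
comparison, and the theorem is stated and proven. Section~\ref{sec:formula}
contains an explicit formula and an example, and Section~\ref{sec:conclusion}
compares the two proofs.

\section{Mathematical Basics}
\label{sec:basics}

The only result taken from the literature is the real Weierstrass decomposition,
which is already needed to state the theorem; see, e.g., \cite{BerIT12}. For a
real regular pencil, there are invertible $W, T \in \mathbb{R}^{n \times n}$ with
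\[
  W(\lambda E - A)T = \diag(\lambda I_{n_{f}} - J,\ \lambda N - I_{n_{\infty}}),
\]
where $N$ is nilpotent. The spectral projectors for the finite eigenvalues and
the strictly proper part of $(sE - A)^{-1}$ are
\begin{gather*}
  P_{\ell} = W^{-1}\diag(I_{n_{f}}, 0)\,W, \qquad
  P_{r} = T\diag(I_{n_{f}}, 0)\,T^{-1},\\
  F(s) = T\diag\big((sI_{n_{f}} - J)^{-1}, 0\big)\,W.
\end{gather*}
These are the projectors used in the Appendix of \cite{BenW20}. From the diagonal
blocks, one reads off that $F = P_{r}F = FP_{\ell}$ and
\begin{gather}
  P_{\ell}E = EP_{r}, \qquad P_{\ell}A = AP_{r}, \qquad
    \ker(P_{\ell}E) = \ker P_{r}, \label{eq:commute}\\
  (sE - A)F(s) = P_{\ell}, \qquad F(s)(sE - A) = P_{r}, \label{eq:inverse}\\
  F(t) - F(s) = (s - t)F(s)EF(t). \label{eq:resolvent}
\end{gather}
Here and below, equations in $s$ and $t$ are identities of rational functions.
Since $(sN - I_{n_{\infty}})^{-1}$ is a polynomial, the transfer function splits
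into its strictly proper and polynomial parts as
\begin{equation}\label{eq:split}
  G(s) = CF(s)B + \sum_{k \geq 0} M_{k}s^{k}.
\end{equation}

\begin{definition}
  System \eqref{eq:sys} is R-controllable if
  $\begin{bmatrix} \lambda E - A, & B \end{bmatrix}$ has rank $n$ for every
  $\lambda \in \mathbb{C}$. It is R-observable if
  $\begin{bmatrix} \lambda E^{T} - A^{T}, & C^{T} \end{bmatrix}$ has rank $n$ for
  every $\lambda \in \mathbb{C}$.
\end{definition}

The dual system $(E^{T}, A^{T}, C^{T}, B^{T}, D^{T})$ has these two properties
interchanged. Transposing the Weierstrass decomposition shows that passing to the
dual system replaces
\begin{equation}\label{eq:dual}
  (G,\ F,\ M_{k},\ P_{\ell},\ P_{r}) \quad\text{by}\quad
  (G^{T},\ F^{T},\ M_{k}^{T},\ P_{r}^{T},\ P_{\ell}^{T}).
\end{equation}

Observability enters through the following form of the Hautus test \cite{Hau69},
in which
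\[
  \Phi(s) = CF(s)E.
\]

\begin{lemma}\label{lem:cancel}
  Let \eqref{eq:sys} be R-observable. Then $CF(s)z \equiv 0$ implies
  $P_{\ell}z = 0$ for every constant vector $z$. Moreover, there are finitely
  many real points $s_{j} > 0$, larger than the moduli of all eigenvalues of $J$,
  and matrices $L_{j} \in \mathbb{R}^{n \times p}$ with
  \begin{equation}\label{eq:left}
    \sum_{j} L_{j}\Phi(s_{j}) = P_{r}.
  \end{equation}
\end{lemma}

\begin{proof}
  The function $x(s) = F(s)z$ satisfies $(sE - A)x(s) = P_{\ell}z$ and
  $Cx(s) = 0$. At a pole $\lambda$ of $x$, its leading Laurent coefficient would
  be annihilated by both $\lambda E - A$ and $C$, contrary to R-observability.
  So $x$ is strictly proper and has no poles, which gives $x = 0$ and
  $P_{\ell}z = 0$.

  Now apply this to $Ez$ and use \eqref{eq:commute}: if $\Phi(s)z = 0$ for all
  large real $s$, then $P_{r}z = 0$. Hence, each row of $P_{r}$ is a linear
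  combination of rows of these matrices $\Phi(s)$, which is \eqref{eq:left}.
\end{proof}

\section{Characterization of All-Pass Systems}
\label{sec:main}

\subsection{The Known Argument for Standard Systems}
\label{sec:known}

This subsection serves only for comparison. Let $E = I_{n}$ and $\varsigma = 1$,
and let $(A, B, C, D)$ be a minimal realization of an all-pass function. Then
$D^{-1} = D^{T}$, and the inversion formula for systems shows that
\[
  (A - BD^{T}C,\ BD^{T},\ -D^{T}C,\ D^{T}) \quad\text{and}\quad
  (-A^{T},\ -C^{T},\ B^{T},\ D^{T})
\]
both realize $G^{-1}(s) = G^{T}(-s)$. Both realizations are minimal. By the
state-space isomorphism theorem, they are related by exactly one similarity $X$.
One checks that $X^{T}$ is such a similarity as well, so that $X = X^{T}$. The
similarity relations are then rearranged into matrix equations for $X$ and
$X^{-1}$. Thus, both the existence and the symmetry of $X$ are supplied by the
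isomorphism theorem.

\subsection{A Direct Argument for Descriptor Systems}

The following is \cite[Theorem~1]{BenW20}, where $X$ and $Y$ are denoted by
$\mathcal{G}_{pc}$ and $\mathcal{G}_{po}$.

\begin{theorem}[Benner and Werner]\label{thm:main}
  Let \eqref{eq:sys} be regular, R-controllable and R-observable with $m = p$,
  and let $\varsigma > 0$. Then \eqref{eq:allpass} holds if and only if there are
  $X, Y \in \mathbb{R}^{n \times n}$ for which all of the following is true:
  \begin{enumerate}
    \item $X$ and $Y$ are symmetric, and
      \begin{align}
        X & = P_{r}XP_{r}^{T}, \label{eq:projX}\\
        Y & = P_{\ell}^{T}YP_{\ell}. \label{eq:projY}
      \end{align}
    \item They solve the projected Lyapunov equations
      \begin{align}
        EXA^{T} + AXE^{T} + P_{\ell}BB^{T}P_{\ell}^{T} & = 0, \label{eq:lyapX}\\
        E^{T}YA + A^{T}YE + P_{r}^{T}C^{T}CP_{r} & = 0. \label{eq:lyapY}
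      \end{align}
    \item Their products are
      \begin{align}
        XE^{T}YE & = \varsigma^{2}P_{r}, \label{eq:prodXY}\\
        YEXE^{T} & = \varsigma^{2}P_{\ell}^{T}. \label{eq:prodYX}
      \end{align}
    \item The coefficients in \eqref{eq:split} satisfy
      \begin{equation}\label{eq:poly}
        M_{0}M_{0}^{T} = \varsigma^{2}I_{p}, \qquad
        M_{k} = 0 \quad\text{for } k \geq 1.
      \end{equation}
    \item The input and output matrices are coupled by
      \begin{align}
        M_{0}^{T}CP_{r} + B^{T}YE & = 0, \label{eq:conY}\\
        M_{0}B^{T}P_{\ell}^{T} + CXE^{T} & = 0. \label{eq:conX}
      \end{align}
  \end{enumerate}
\end{theorem}

The proof is organized around the identity
\begin{equation}\label{eq:star}
  V(s) = \Phi(s)X, \qquad\text{where}\quad V(s) = G(s)B^{T}F^{T}(-s).
  \tag{$\ast$}
\end{equation}
The next lemma translates it into matrix equations, and the one after that solves
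it. Neither of them requires $m = p$ or R-controllability.

\begin{lemma}\label{lem:identity}
  Let \eqref{eq:sys} be R-observable with $G(s) = CF(s)B + M_{0}$, and let
  $X = P_{r}X$. Then \eqref{eq:star} holds if and only if \eqref{eq:lyapX} and
  \eqref{eq:conX} hold.
\end{lemma}

\begin{proof}
  Multiply $V(s) - \Phi(s)X$ by the invertible rational matrix $(-sE - A)^{T}$.
  By \eqref{eq:inverse}, we have $F^{T}(-s)(-sE - A)^{T} = P_{\ell}^{T}$ and
  $sF(s)E = P_{r} + F(s)A$. The product is therefore
  \begin{align*}
    & G(s)B^{T}P_{\ell}^{T} + CF(s)EX(sE + A)^{T}\\
    & \qquad = \big(M_{0}B^{T}P_{\ell}^{T} + CXE^{T}\big)
      + CF(s)\big(EXA^{T} + AXE^{T} + P_{\ell}BB^{T}P_{\ell}^{T}\big).
  \end{align*}
  On the right, the first summand is constant and the second is strictly proper,
  so the sum vanishes exactly if both do. By \eqref{eq:commute} and $X = P_{r}X$,
  left multiplication by $P_{\ell}$ does not change the last bracket. Hence, by
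  Lemma~\ref{lem:cancel}, the second summand vanishes exactly if this bracket
  does.
\end{proof}

\begin{lemma}\label{lem:exist}
  Let \eqref{eq:sys} be R-observable and let \eqref{eq:allpass} hold. Then
  \eqref{eq:poly} holds, and \eqref{eq:star} has a real symmetric solution
  $X = P_{r}XP_{r}^{T}$.
\end{lemma}

\begin{proof}
  As $G$ has real coefficients, \eqref{eq:allpass} gives
  $G(i\omega)G(i\omega)^{H} = \varsigma^{2}I_{p}$ for large real $\omega$. So the
  polynomial in \eqref{eq:split} stays bounded as $\omega \to \infty$ and is
  constant. Taking the limit proves \eqref{eq:poly}.

  From $\varsigma^{2}I_{p} = G(-t)G^{T}(t)$ and \eqref{eq:resolvent}, we now get
  \begin{equation}\label{eq:factor}
    \varsigma^{2}I_{p} - G(s)G^{T}(t) = C\big(F(-t) - F(s)\big)B\,G^{T}(t)
      = (s + t)\,\Phi(s)V^{T}(t).
  \end{equation}
  The left-hand side is unchanged if it is transposed and $s$ and $t$ are
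  interchanged. Thus,
  \begin{equation}\label{eq:swap}
    V(s)\Phi^{T}(t) = \Phi(s)V^{T}(t).
  \end{equation}
  With $s_{j}$ and $L_{j}$ from \eqref{eq:left}, define
  $X = \sum_{j} V^{T}(s_{j})L_{j}^{T}$. Because of $P_{r}F = F$, we have
  $VP_{r}^{T} = V$ and $P_{r}X = X$. Put $t = s_{j}$ in \eqref{eq:swap}, multiply
  by $L_{j}^{T}$ from the right and sum over $j$. The result is
  $V(s)P_{r}^{T} = \Phi(s)X$, which is \eqref{eq:star}. Finally,
  \[
    X^{T} = \sum_{j} L_{j}V(s_{j}) = \sum_{j} L_{j}\Phi(s_{j})X = P_{r}X = X,
  \]
  and so also $X = P_{r}XP_{r}^{T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  ``$\Rightarrow$'': Lemmas~\ref{lem:exist} and~\ref{lem:identity} give
  \eqref{eq:poly} and a symmetric $X$ with \eqref{eq:star}, \eqref{eq:projX},
  \eqref{eq:lyapX} and \eqref{eq:conX}. Since $G$ is square, the two factors in
  \eqref{eq:allpass} commute, so $G^{T}$ is all-pass at the same level. The dual
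  system is R-observable. By \eqref{eq:dual}, the same lemmas give a symmetric
  $Y$ with \eqref{eq:projY}, \eqref{eq:lyapY}, \eqref{eq:conY} and
  \[
    G^{T}(s)CF(-s) = B^{T}F^{T}(s)E^{T}Y.
  \]
  Using first \eqref{eq:star} and then this identity at $-s$, we find
  \begin{equation}\label{eq:compose}
    CF(s)EXE^{T}Y = G(s)B^{T}F^{T}(-s)E^{T}Y = G(s)G^{T}(-s)CF(s)
      = \varsigma^{2}CF(s).
  \end{equation}
  Lemma~\ref{lem:cancel} and $P_{\ell}EX = EX$ yield
  $EXE^{T}Y = \varsigma^{2}P_{\ell}$, the transpose of \eqref{eq:prodYX}.
  Multiplied by $E$ from the right, \eqref{eq:compose} reads
  $\Phi(s)XE^{T}YE = \varsigma^{2}\Phi(s)$, and \eqref{eq:left} turns this into
  \eqref{eq:prodXY}.

  \medskip\noindent
  ``$\Leftarrow$'': By \eqref{eq:projX} and \eqref{eq:poly},
  Lemma~\ref{lem:identity} applies, so \eqref{eq:star} holds. Multiply it by
  $C^{T}$ from the right and insert the transpose of \eqref{eq:conX}:
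  \[
    G(s)\big(G^{T}(-s) - M_{0}^{T}\big) = CF(s)EXC^{T} = -CF(s)BM_{0}^{T}
      = \big(M_{0} - G(s)\big)M_{0}^{T}.
  \]
  Hence, $G(s)G^{T}(-s) = M_{0}M_{0}^{T} = \varsigma^{2}I_{p}$.
\end{proof}

\section{An Explicit Formula and an Example}
\label{sec:formula}

The proof also identifies $X$. Let \eqref{eq:sys} be R-observable and let
\eqref{eq:allpass} hold. By Lemma~\ref{lem:identity} and \eqref{eq:left}, every
solution of \eqref{eq:projX}, \eqref{eq:lyapX} and \eqref{eq:conX} equals
$\sum_{j} L_{j}V(s_{j})$, so there is only one. Inserting \eqref{eq:left} and the
definition of $X$ into $X = P_{r}X$, and using \eqref{eq:factor}, expresses it by
samples of the kernel \eqref{eq:kernel}:
\begin{equation}\label{eq:explicit}
  X = \sum_{i,j} L_{i}\,K(s_{i}, s_{j})\,L_{j}^{T}.
\end{equation}

If all finite eigenvalues have negative real part, then \eqref{eq:projX} and
\eqref{eq:lyapX} alone determine $X$, and it is the proper controllability
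Gramian. In the generality of Theorem~\ref{thm:main}, these two equations may
have other solutions. For example, take $E = \diag(1, 1, 0)$,
$A = \diag(-1, 1, 1)$, $D = \diag(0, 1)$ and
\[
  B = \begin{bmatrix} 2 & 0 \\ 0 & 2 \\ 1 & 0 \end{bmatrix}, \qquad
  C = \begin{bmatrix} -1 & 0 & -1 \\ 0 & 1 & 0 \end{bmatrix},
  \qquad\text{so that}\qquad
  G(s) = \diag\left(\frac{s - 1}{s + 1}, \frac{s + 1}{s - 1}\right).
\]
This system is R-controllable, R-observable and all-pass with $\varsigma = 1$,
and $P_{\ell} = P_{r} = E$. The symmetric solutions of \eqref{eq:projX} and
\eqref{eq:lyapX} are
\[
  \begin{bmatrix} 2 & \alpha & 0 \\ \alpha & -2 & 0 \\ 0 & 0 & 0 \end{bmatrix},
  \qquad \alpha \in \mathbb{R},
\]
and only $\alpha = 0$ satisfies \eqref{eq:conX}. In \eqref{eq:left}, the single
point $s_{1} = 2$ suffices, with
\[
  \Phi(2) = \begin{bmatrix} -\frac{1}{3} & 0 & 0 \\ 0 & 1 & 0 \end{bmatrix},
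  \qquad
  L_{1} = \begin{bmatrix} -3 & 0 \\ 0 & 1 \\ 0 & 0 \end{bmatrix}, \qquad
  K(2, 2) = \diag\left(\tfrac{2}{9}, -2\right).
\]
Formula \eqref{eq:explicit} returns the correct solution $X = \diag(2, -2, 0)$.

\section{Conclusion}
\label{sec:conclusion}

The theorem of Benner and Werner on regular, square, R-controllable and
R-observable descriptor systems was derived in full from the symmetry of the
kernel \eqref{eq:kernel}. For R-observable systems satisfying \eqref{eq:allpass},
the same argument showed that $X$ is unique and gave the formula
\eqref{eq:explicit}.

Like the proof in \cite{BenW20}, or a reduction to Glover's theorem
\cite{Glo84}, the argument uses the Weierstrass decomposition, the properness of
$G$ and the Hautus test. The other ingredients of that route are removed. These
are the realization of $G^{-1}$, the minimality of the two realizations being
compared, the existence and uniqueness of a similarity between them, and the
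check that its transpose is again a similarity. Their place is taken by
\eqref{eq:factor}, \eqref{eq:swap} and the left inverse \eqref{eq:left}, the last
being the one device shared with the usual proof of the isomorphism theorem. In
addition, no matrix equation has to be transformed back from the slow subsystem,
and the converse takes one line because it starts from the same identity
\eqref{eq:star}.

\end{document}
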